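\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.15in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\dto}{\overset{d}{\longrightarrow}}
\newcommand{\pto}{\overset{p}{\longrightarrow}}
\begin{document}

\title{A Feasible High-Dimensional LM Test for Cross-Sectional Independence
with Heterogeneous, Non-Gaussian Serial Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a Lagrange multiplier (LM) test of cross-sectional independence
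for $n\times T$ panels with unknown serial dependence. Hounyo, Kao, and Kim
(2026) prove a central limit theorem for $\Tr(R^2)$, with $R$ the sample
correlation matrix, when the units are Gaussian with a common, known,
short-memory covariance and $n$ is proportional to $T$. We remove each of these
restrictions. Correlations between time-shifted windows provide a centering and
a variance that are exact in finite samples. The resulting statistic is
asymptotically standard normal, however $n$ and $T$ diverge, for a class of
heterogeneous linear and nonlinear series with more than four moments. With
eight moments and short memory, the approximation error is
$O(n^{-1/2}+T^{-1})$. An asymptotically equivalent version is exactly standard
normal at every sample size under stationarity alone. In the Gaussian model,
the feasible test has strictly higher local power than the oracle test whenever
serial correlation is present.
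\end{abstract}

\section{Introduction}

Breusch and Pagan (1980) proposed testing the independence of $n$ series of
length $T$ by the sum of their squared sample correlations, or equivalently by
$\Tr(R^2)$. Its normal approximation for large $n$ goes back to Schott (2005),
and was carried over to panel regressions by Baltagi, Feng, and Kao (2012) and
Huang, Li, and Yao (2025). With heavy tails the scaling changes and the limit
need not be normal (Chen, Pan, and Wang, 2026; Heiny, Hu, and Seo, 2026). In
all of this work the observations are independent over time.

Hounyo, Kao, and Kim (2026), henceforth HKK, allow serial correlation. Their
Theorem~1 is a central limit theorem (CLT) for $\Tr(R^2)$ when the rows are
Gaussian, have the same short-memory covariance $\Gamma$, and
$\lambda=T/n$ has a positive finite limit. Its centering and scaling require
$\Gamma$ to be known. HKK leave open the theory for feasible statistics, for
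non-Gaussian data, and for heterogeneous covariances. Related results cover
parts of this problem. The CLTs for spatial-sign covariance matrices of Li,
Wang, Yao, and Zhou (2022) and Chen and Wang (2025) apply to $\Tr(R^2)$ with
non-Gaussian rows, but assume a common linear model and proportional growth,
and their centering depends on population quantities. Pan, Gao, and Yang
(2014) test the independence of series with a common spectrum. Loubaton,
Rosuel, and Vallet (2025) allow different spectra, for coherence statistics of
complex Gaussian series with $n=O(T^a)$, $a<1$. The test of Baltagi, Kao, and
Peng (2016) sums unsquared correlations, so that correlations of opposite sign
cancel.

We consider a panel in which each unit has its own unknown stationary law. We
compute $R$ from a window of $T-2m+2$ periods, where $m$ may be as small as
two, and use the remaining periods to shift that window. Averages of squared
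correlations between shifted windows, over a randomly placed range of shifts,
give a centering $\hat\mu_n$ and a variance $\hat\sigma_n^2$ in closed form.

Our contribution is the null distribution theory of
$LM_F=\{\Tr(R^2)-\hat\mu_n\}/\hat\sigma_n$. We show that
$LM_F\to N(0,1)$ in distribution with no restriction on $n/T$. The rows may be
heterogeneous, non-Gaussian, or nonlinear, and may have long memory with
parameter $d<1/4$. With eight moments,
\[
\sup_z|P(LM_F\le z)-\Phi(z)|\le
C\Big(\frac1{\sqrt n}+\frac{\max_i\|\Gamma_i\|_{op}^2}{T}\Big),
\]
where $\Gamma_i$ is the temporal correlation matrix of unit $i$. A
normal-score version $LM_E$ satisfies $LM_E=LM_F+o_P(1)$ under the conditions
of the CLT, and
\[
LM_E\sim N(0,1)\quad\text{exactly, for all $n$ and $T$,}
\]
whenever the rows are independent and strictly stationary. With demeaning, this
identity also covers unit roots. Finally, we extend the oracle CLT itself, so
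that Theorem~1 of HKK becomes a special case.

Feasibility also improves power. Under the alternatives studied by HKK, with
population correlation matrix $R_*$, both statistics have noncentrality
$\lambda\|R_*-I_n\|_F^2/(2\tau_2)$, where $\tau_2$ is the sum of the squared
autocorrelations. This holds without proportional growth. It exceeds the
noncentrality of the oracle test unless the rows are white noise.

We use several earlier ideas. Harris (2020) and Yuan and Shou (2024) compare
aligned and shifted segments to obtain conservative tests for two series.
Giving the observed value a uniformly random position along a stationary
sequence is the device behind the serial test of Besag and Clifford (1989); we
apply it independently to each unit. Our martingale argument is of the type
used by Hall (1984), de Jong (1987), and HKK, and our rate rests on an
inequality of Privault and Serafin (2022). From HKK we also take the
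representation of $r_{ij}^2$ as an inner product of rank-one matrices, the
recentering of ratios of quadratic forms, the inverse-moment bound, and the
coupling of the alternative with the null.

Section~\ref{sec:model} defines the statistics, Section~\ref{sec:main} gives
their null distributions, and Section~\ref{sec:power} treats power.
Section~\ref{sec:conc} discusses limitations. All proofs are in the Appendix.

\section{Model and Test Statistic}\label{sec:model}

\subsection{Model Specification}

We observe $X=(x_{it})\in\mathbb R^{n\times T}$, $n\ge2$. Choose an integer
$m\ge1$ with $L=T-2m+2\ge2$. For $|a|\le m-1$, the window of unit $i$ at shift
$a$ and its normalization are
\[
x_i^{(a)}=(x_{i,m+a},\ldots,x_{i,m+a+L-1})',\qquad
u_i^{(a)}=\frac{Qx_i^{(a)}}{\|Qx_i^{(a)}\|},
\]
with $0/0=0$. Here $Q=I_L$ if the means are known to be zero, and
$Q=I_L-L^{-1}\mathbf 1\mathbf 1'$ if there are fixed effects. Let $R$ have unit
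diagonal and off-diagonal entries $r_{ij}=u_i^{(0)\prime}u_j^{(0)}$. For $m=1$
and $Q=I_T$, this is the matrix studied by HKK. Put
\[
\Psi_i=u_i^{(0)}u_i^{(0)\prime},\qquad M_i=\E\Psi_i,\qquad
\langle A,B\rangle=\Tr(A'B),
\]
so that $r_{ij}^2=\langle\Psi_i,\Psi_j\rangle$ for $i\ne j$. We write
$\|Y\|_r=(\E|Y|^r)^{1/r}$, $[m]=\{1,\ldots,m\}$, and $\lambda=T/n$.

\subsection{Hypotheses and Test Statistic}

The null hypothesis $H_0$ is that the rows of $X$ are mutually independent.

Let $m\ge2$. Draw $J=(J_1,\ldots,J_n)$ uniformly from $[m]^n$, independently of
$X$, and list $m$ consecutive windows of each unit:
\[
v_i=(v_i(1),\ldots,v_i(m)),\qquad v_i(k)=u_i^{(k-J_i)},\qquad
\cV=\sigma(v_1,\ldots,v_n).
\]
The unshifted window occupies position $J_i$ in the list $v_i$. For $i\ne j$,
form the $m\times m$ table $t_{ij}(k,l)=\{v_i(k)'v_j(l)\}^2$ and center its
rows and columns:
\[
H_{ij}(k,l)=t_{ij}(k,l)-t_{ij}(k,\cdot)-t_{ij}(\cdot,l)+t_{ij}(\cdot,\cdot),
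\]
where a dot denotes an average over $[m]$. Define
\begin{align*}
\hat\mu_n&=n+2\sum_{i<j}\{t_{ij}(J_i,\cdot)+t_{ij}(\cdot,J_j)
-t_{ij}(\cdot,\cdot)\},\\
\hat\sigma_n^2&=\frac4{m^2}\sum_{i<j}\sum_{k,l}H_{ij}(k,l)^2,
\qquad\qquad LM_F=\frac{\Tr(R^2)-\hat\mu_n}{\hat\sigma_n}.
\end{align*}
With $F(k)=\sum_{i<j}H_{ij}(k_i,k_j)$ for $k\in[m]^n$, the numerator of $LM_F$
equals $2F(J)$. It vanishes if $\hat\sigma_n=0$, and then $LM_F=0$.

For the exact version, draw independent copies $J^1,\ldots,J^N$ of $J$ and an
independent $\omega$ uniform on $(0,1)$. Set $LM_E=\Phi^{-1}(\hat p)$, where
\[
\hat p=\frac{\#\{b:F(J^b)<F(J)\}+\omega\,[1+\#\{b:F(J^b)=F(J)\}]}{N+1}.
\]
Below, $J^*$ denotes a generic independent copy of $J$.

\subsection{Assumptions}

The finite-sample results need only Assumption~\ref{a:stat}. The limit theory
uses Assumptions~\ref{a:mom} and~\ref{a:growth}. The laws of the rows, and the
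integers $m$ and $N$, may vary with $(n,T)$.

\begin{assumption}[Stationarity]\label{a:stat}
Each row is a segment of a strictly stationary sequence. If $Q$ removes the
mean, it suffices that the first differences be strictly stationary.
\end{assumption}

\begin{assumption}[Moments and memory]\label{a:mom}
We have $x_{it}=\beta_i+\varsigma_ie_{it}$, with $\varsigma_i>0$, and
$\beta_i=0$ if $Q=I_L$. The sequence $(e_{it})_{t\in\mathbb Z}$ is strictly
stationary with mean zero, variance one, and autocorrelations $\gamma_i(h)$.
Let $e_i=(e_{i1},\ldots,e_{iT})'$ and $\Gamma_i=\E e_ie_i'$. There are
constants $q>4$ and $C_0$ such that, for all $i$,
$\sum_{h\in\mathbb Z}\gamma_i(h)^2\le C_0$ and
\begin{equation}\label{eq:qf}
\|e_i'Be_i-\Tr(B\Gamma_i)\|_{q/2}^2\le C_0\Tr\big[\{B(I_T+\Gamma_i)\}^2\big]
\quad\text{for all symmetric }B.
\end{equation}
\end{assumption}

\begin{assumption}[Growth]\label{a:growth}
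$n,T\to\infty$ and $\eta=T^{-1}\max_i\|\Gamma_i\|_{op}^2\to0$.
\end{assumption}

\begin{remark}[Examples]\label{rem:ex}
Appendix~\ref{app:ex} verifies \eqref{eq:qf} for Gaussian rows (for every $q$),
for linear processes with square-summable coefficients and i.i.d.\ innovations
in $L^q$, and for nonlinear causal processes with summable $L^q$ physical
dependence coefficients (Wu, 2005). In particular, it holds for stationary
AR(1) rows with the $t(5)$ or chi-squared innovations that HKK simulate.
\end{remark}

\begin{remark}[The size of $\eta$]
We have $\|\Gamma_i\|_{op}\le\sum_{|h|<T}|\gamma_i(h)|$. Hence $\eta=O(T^{-1})$
if these sums are uniformly bounded, and $\eta=O(T^{4d-1})$ if
$|\gamma_i(h)|\le C|h|^{2d-1}$ with $0<d<1/4$. By Cauchy--Schwarz, $\eta\to0$
whenever the series $\sum_h\gamma_i(h)^2$ converge uniformly over the rows.
\end{remark}

\section{Main Results}\label{sec:main}

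\subsection{Null mean and variance}

Under the null, the lists $v_i$ carry no information about which of their
windows are aligned in time.

\begin{lemma}[Uniform Positions]\label{lem:pos}
Under Assumption~\ref{a:stat} and $H_0$, $J$ is independent of $\cV$.
\end{lemma}

\begin{lemma}[Null Mean and Variance]\label{lem:mv}
Under Assumption~\ref{a:stat} and $H_0$,
\[
\E\{\Tr(R^2)-\hat\mu_n\mid\cV\}=0,\qquad
\E[\{\Tr(R^2)-\hat\mu_n\}^2\mid\cV]=\hat\sigma_n^2.
\]
\end{lemma}

Exact centering is what frees the theory from conditions on $n/T$. A bias of
size $b_T$ in each pair would sum to order $n^2b_T$, against fluctuations of
order $n/T$.

For comparison with HKK, we use the term \emph{Gaussian benchmark} for the case
of Assumption~\ref{a:mom} in which every row is Gaussian with the same fixed,
absolutely summable autocorrelation sequence $\gamma$. With
$f(\theta)=\sum_h\gamma(h)\cos(h\theta)$, put
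\[
\tau_2=\sum_{h\in\mathbb Z}\gamma(h)^2,\qquad
K=\frac1{2\pi}\int_{-\pi}^{\pi}f^2(f-\tau_2)^2\,d\theta .
\]

\begin{lemma}[Variance in the Gaussian Benchmark]\label{lem:bench}
In the Gaussian benchmark under $H_0$, let $n,m\to\infty$ and $m/T\to0$. Then
$\lambda\hat\sigma_n/2\pto\tau_2$ and
\[
LM_F=\frac{\lambda}{\tau_2}\sum_{i<j}\langle\Psi_i-M_i,\Psi_j-M_j\rangle
+o_P(1).
\]
\end{lemma}

\begin{remark}[Interpretation of Lemma~\ref{lem:bench}]
The leading term does not involve $J$, so here the randomization has no
first-order effect. That term is the degenerate Hoeffding component of
$\Tr(R^2)$, standardized. The oracle variance of HKK is
$4\tau_2^2/\lambda^2+8K/\lambda^3+o(1)$, and its second part comes from the
linear Hoeffding component. Subtracting $\hat\mu_n$ removes that component.
\end{remark}

\subsection{Central limit theorem}

\begin{theorem}[Null CLT]\label{thm:clt}
Let Assumption~\ref{a:mom} and $H_0$ hold, with $m\le T/4$.
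\begin{enumerate}
\item[(a)] If $m\ge2$ and Assumption~\ref{a:growth} holds, then
$LM_F\dto N(0,1)$. If also $N\to\infty$, then $LM_E-LM_F\pto0$.
\item[(b)] If $m\ge2$ and $q\ge8$, then for all $n$ and $T$,
\[
\sup_z|P(LM_F\le z)-\Phi(z)|\le C(n^{-1/2}+\eta),
\]
where $C$ depends only on $C_0$.
\item[(c)] Let $m\ge1$ and let Assumption~\ref{a:growth} hold. If the rows are
Gaussian, or if $n\eta^{q/4}\to0$, then
\[
\frac{\Tr(R^2)-\E\Tr(R^2)}{\sqrt{\Var\Tr(R^2)}}\dto N(0,1).
\]
\end{enumerate}
\end{theorem}

\begin{theorem}[Exact Null Distribution]\label{thm:exact}
Under Assumption~\ref{a:stat} and $H_0$, $LM_E\sim N(0,1)$ for all $n\ge2$,
$m\ge2$, $T\ge2m$, and $N\ge1$.
\end{theorem}

\begin{remark}[Relation to Hounyo, Kao, and Kim (2026)]
Take the Gaussian benchmark with $m=1$, $Q=I_T$, and proportional growth. Then
part~(c), with the moment expansions in Lemmas~2 and~3 of HKK, is their
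Theorem~1. For Gaussian rows, part~(c) drops the common covariance, the short
memory, and all conditions on $n/T$. For non-Gaussian short-memory rows it
allows $n=o(T^{q/4})$, which includes proportional growth. Parts~(a) and~(b)
need neither this growth condition nor any population quantity.
Theorem~\ref{thm:exact} further dispenses with moments and weak dependence.
\end{remark}

\section{Power of the LM Test}\label{sec:power}

\subsection{Setup Under the Alternative}

We keep the alternatives of HKK, but not their proportional growth.

\begin{assumption}[Alternatives]\label{a:alt}
The rows follow the Gaussian benchmark with $\Gamma_i=\Gamma$, and
$(e_{it})=R_*^{1/2}Z\Gamma^{1/2}$. Here $Z$ has i.i.d.\ $N(0,1)$ entries, and
$R_*=(\rho_{ij})$ is a correlation matrix with $\|R_*\|_{op}=O(1)$. Moreover,
$n,m,N\to\infty$ and $m/T\to0$.
\end{assumption}

The signal and the noncentrality parameter are
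\[
s_n=\|R_*-I_n\|_F^2,\qquad \Delta_n=\frac{\lambda s_n}{2\tau_2}.
\]

\subsection{Moments Under the Alternative}

Let $F_0$ be the function $F$ computed from the null panel $Z\Gamma^{1/2}$ with
the same $Z$ and $J$. The alternative moves $F$ at the true alignment, but has
a negligible effect at a random alignment.

\begin{lemma}[Coupling]\label{lem:couple}
Under Assumption~\ref{a:alt},
\[
\|F(J)-F_0(J)-s_n/2\|_2+\|F(J^*)-F_0(J^*)\|_2=o(s_n+n/T).
\]
\end{lemma}

\subsection{Consistency and Local Power}

\begin{theorem}[CLT Under Alternatives]\label{thm:power}
Let Assumption~\ref{a:alt} hold and let $LM$ be $LM_F$ or $LM_E$. If
$\Delta_n=O(1)$, then $LM-\Delta_n\dto N(0,1)$ and
$\lambda\hat\sigma_n/2\pto\tau_2$. If $\Delta_n\to\infty$, then $LM\pto\infty$.
\end{theorem}

\begin{corollary}[Detection Boundary]\label{cor:bd}
Under Assumption~\ref{a:alt}, for $0<\alpha<1$ and
$z_\alpha=\Phi^{-1}(1-\alpha)$,
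\[
P(LM>z_\alpha)=\Phi(\Delta_n-z_\alpha)+o(1).
\]
The power tends to one if and only if $Ts_n/n\to\infty$, and to $\alpha$ if and
only if $Ts_n/n\to0$.
\end{corollary}

\begin{remark}[Comparison with the oracle test]
If $\lambda\to\lambda_0\in(0,\infty)$, the ratio of $\Delta_n$ to the
noncentrality in Theorem~2 of HKK tends to
\[
\sqrt{1+2K/(\lambda_0\tau_2^2)} .
\]
Since $f$ is continuous, $K=0$ forces $f\equiv1$. The ratio therefore exceeds
one under any serial correlation, and the gain applies to one-sided and
two-sided tests alike. For AR(1) rows with $\lambda_0=1$, the ratio is about
$1.29$ at coefficient $0.4$ and $1.89$ at coefficient $0.7$.
\end{remark}

\section{Conclusion and Discussion}\label{sec:conc}

Centering $\Tr(R^2)$ by shifted correlations gives a feasible LM test whose
normal limit requires no Gaussianity, no common covariance, no short memory,
and no relation between $n$ and $T$. Its normal-score version has exact size
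under stationarity. The centering also removes the extra variance that serial
correlation adds through the linear Hoeffding component, which raises local
power above that of the oracle test.

The statistics are randomized, and their stated distributions include this
randomization. They differ from the plug-in statistics simulated by HKK, whose
limits we do not derive. The power theory is confined to the separable Gaussian
model, and the rate in Theorem~\ref{thm:clt}(b) is not claimed to be optimal.
We report no simulations, and the choice of $m$ that maximizes finite-sample
power remains open.

\section*{References}
\begingroup\small
\setlength{\leftskip}{2em}\setlength{\parindent}{-2em}
\setlength{\parskip}{0.3\baselineskip}

Baltagi, B. H., Feng, Q., \& Kao, C. (2012). A Lagrange multiplier test for
cross-sectional dependence in a fixed effects panel data model.
\textit{Journal of Econometrics}, 170, 164--177.

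Baltagi, B. H., Kao, C., \& Peng, B. (2016). Testing cross-sectional
correlation in large panel data models with serial correlation.
\textit{Econometrics}, 4, 44.

Besag, J., \& Clifford, P. (1989). Generalized Monte Carlo significance tests.
\textit{Biometrika}, 76, 633--642.

Breusch, T. S., \& Pagan, A. R. (1980). The Lagrange multiplier test and its
applications to model specification in econometrics. \textit{Review of Economic
Studies}, 47, 239--253.

Chen, H., Pan, G., \& Wang, C. (2026). \textit{Phase transition of Schott's
statistic for high-dimensional heavy-tailed data}. arXiv:2606.12943.

Chen, H., \& Wang, C. (2025). \textit{Spectral analysis of spatial-sign
covariance matrices for heavy-tailed data with dependence}. arXiv:2502.10943.

de Jong, P. (1987). A central limit theorem for generalized quadratic forms.
\textit{Probability Theory and Related Fields}, 75, 261--277.

Hall, P. (1984). Central limit theorem for integrated square error of
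multivariate nonparametric density estimators. \textit{Journal of Multivariate
Analysis}, 14, 1--16.

Hall, P., \& Heyde, C. C. (1980). \textit{Martingale limit theory and its
application}. Academic Press.

Harris, K. D. (2020). \textit{A shift test for independence in generic time
series}. arXiv:2012.06862.

Heiny, J., Hu, X., \& Seo, F. (2026). \textit{Non-Gaussian fluctuations for
traces of squared sample correlation matrices in high dimensions}.
arXiv:2608.05871.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of
observations. \textit{Annals of Mathematical Statistics}, 23, 169--192.

Hounyo, U., Kao, C., \& Kim, M. S. (2026). \textit{A high-dimensional LM test
for cross-sectional independence with serially correlated data}.
arXiv:2611.02308.

Huang, Z., Li, Z., \& Yao, J. (2025). Unified and robust tests for cross
sectional independence in large panel data models. \textit{Electronic Journal
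of Statistics}, 19, 4867--4913.

Li, W., Wang, Q., Yao, J., \& Zhou, W. (2022). On eigenvalues of a
high-dimensional spatial-sign covariance matrix. \textit{Bernoulli}, 28,
606--637.

Loubaton, P., Rosuel, A., \& Vallet, P. (2025). \textit{Correlation tests and
sample spectral coherence matrix in the high-dimensional regime}.
arXiv:2501.04371.

Pan, G., Gao, J., \& Yang, Y. (2014). Testing independence among a large number
of high-dimensional random vectors. \textit{Journal of the American Statistical
Association}, 109, 600--612.

Privault, N., \& Serafin, G. (2022). Berry--Esseen bounds for functionals of
independent random variables. \textit{Electronic Journal of Probability}, 27.
Theorem numbers refer to arXiv:2010.04387v1.

Schott, J. R. (2005). Testing for complete independence in high dimensions.
\textit{Biometrika}, 92, 951--956.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in
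independent variables. \textit{Theory of Probability and Its Applications}, 5,
302--305.

Wu, W. B. (2005). Nonlinear system theory: Another look at dependence.
\textit{Proceedings of the National Academy of Sciences}, 102, 14150--14154.

Yuan, A. E., \& Shou, W. (2024). A rigorous and versatile statistical test for
correlations between stationary time series. \textit{PLOS Biology}, 22,
e3002758.

\endgroup

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Proofs of Lemmas \ref{lem:pos} and \ref{lem:mv} and Theorem
\ref{thm:exact}}

Given $J_i=j$, the list $v_i$ is $(u_i^{(1-j)},\ldots,u_i^{(m-j)})$. This is a
fixed function of $L+m-1$ consecutive observations of row $i$. If $Q$ removes
the mean, it is a fixed function of their differences. By
Assumption~\ref{a:stat} its law does not depend on $j$, so $v_i$ and $J_i$ are
independent. Under $H_0$ the pairs $(v_i,J_i)$ are independent across $i$. This
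proves Lemma~\ref{lem:pos}.

Every row and column of $H_{ij}$ sums to zero. Under the uniform measure on
$[m]^n$, the functions $k\mapsto H_{ij}(k_i,k_j)$, $i<j$, are therefore
centered and orthogonal. Hence, for any data,
\begin{equation}\label{eq:alg}
\E\{F(J^*)\mid X,J\}=0,\qquad
\E\{F(J^*)^2\mid X,J\}=\hat V,\qquad\text{where }\hat V=\hat\sigma_n^2/4.
\end{equation}
The function $F$ is $\cV$-measurable, and under $H_0$ the vector $J$ is uniform
given $\cV$. This proves Lemma~\ref{lem:mv}.

Likewise, $F(J),F(J^1),\ldots,F(J^N)$ are i.i.d.\ given $\cV$. With ties broken
at random, the rank of $F(J)$ is uniform on $\{1,\ldots,N+1\}$. Subtracting an
independent uniform variable from this rank and dividing by $N+1$ gives a
uniform variable on $(0,1)$, which has the same law as $\hat p$. This proves
Theorem~\ref{thm:exact}.\qed

\section{Preliminary Bounds}

In this section and the next, Assumption~\ref{a:mom} and $H_0$ hold and
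$m\le T/4$, so that $T/2\le L\le T$. Put
\[
p=q/2,\qquad g=\max_i\|\Gamma_i\|_{op},\qquad \epsilon=\eta+T^{1-q/4}.
\]
Then $1\le g\le\max_i\|\Gamma_i\|_F\le(C_0T)^{1/2}$ and $\eta=g^2/T$. The
positive constants $c,C,n_0$ depend only on $(C_0,q)$, and we take
$n,T\ge n_0$. The vector $u_i^{(a)}$ is the normalization of
$y_i^{(a)}=Qe_i^{(a)}$, where $e_i^{(a)}$ is the corresponding window of $e_i$.

\begin{lemma}[Window bounds]\label{lem:win}
Let $y=y_i^{(a)}$ and $u=u_i^{(a)}$.
\begin{enumerate}
\item[(a)] $\|L^{-1}y_i^{(a)\prime}y_i^{(b)}-\gamma_i(a-b)\|_p\le CT^{-1/2}$
for all shifts $a,b$.
\item[(b)] For symmetric $B$ and $2\le r\le p$,
\[
\|u'Bu-\E u'Bu\|_r\le C\{gT^{-1}\|B\|_F+T^{-p/(2r)}\|B\|_{op}\}.
\]
\item[(c)] If $\tilde u$ is independent of $u$ and has the law of some
$u_j^{(b)}$, possibly with $j=i$, then $\|(u'\tilde u)^2\|_p\le C/T$.
\item[(d)] $\|M_i\|_F^2\le C/T$ and $\|M_i\|_{op}\le Cg/T$.
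\item[(e)] If row $i$ is Gaussian, then $\E\|y\|^{-r}\le C_rT^{-r/2}$ for each
fixed $r>0$ and all large $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
For symmetric $B$ and $G\succeq0$, the seminorm
$|B|_G=\{\Tr(BGBG)\}^{1/2}$ is bounded by $\|G\|_{op}\|B\|_F$ and by
$\|G\|_F\|B\|_{op}$. If $B\succeq0$, it is also bounded by $\Tr(BG)$. Let
$\Sigma=\E yy'$ and $G=Q+\Sigma$. Then $\|G\|_{op}\le2g$,
$\|G\|_F\le C\sqrt T$, and $\Tr\Sigma\ge L-g\ge L/2$. Applying \eqref{eq:qf} to
$QBQ$, padded with zeros, gives
\begin{equation}\label{eq:qy}
\|y'By-\Tr(B\Sigma)\|_p\le C|B|_G,\qquad
\|y'By\|_p\le C\Tr(BG)\ \text{ if }B\succeq0.
\end{equation}

(a) The product $y_i^{(a)\prime}y_i^{(b)}$ is a quadratic form in $e_i$ whose
symmetric matrix has operator norm at most one. By \eqref{eq:qf} it is within
$C\sqrt T$ of its mean in $L^p$. The mean is $L\gamma_i(a-b)$, up to an error
of at most $g$ due to demeaning. This proves (a). In particular, the event
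$\cE=\{\|y\|^2\ge L/2\}$ satisfies $P(\cE^c)\le CT^{-p/2}$.

(b) Let $c_B=\Tr(B\Sigma)/\Tr\Sigma$. Then $|c_B|\le\|B\|_{op}$ and
$|c_B|\le CT^{-1/2}\|B\|_F$, so $|B-c_BI|_G\le Cg\|B\|_F$. On $\cE$ we have
$|u'Bu-c_B|\le2|y'(B-c_BI)y|/L$, and this quadratic form has mean zero. On
$\cE^c$ we have $|u'Bu-c_B|\le2\|B\|_{op}$. By \eqref{eq:qy}, the asserted
bound holds for $\|u'Bu-c_B\|_r$. Centering at the mean at most doubles it.

(c) Define $\tilde y,\tilde G,\tilde\cE$ for $\tilde u$ in the same way. Use
the second bound in \eqref{eq:qy} first for $\tilde y$, conditionally on $u$
with $B=uu'$, and then for $y$ with $B=\tilde G$:
\begin{align*}
\E\{|u'\tilde u|^{2p}1_{\tilde\cE}\}&\le CT^{-p}\,\E(u'\tilde Gu)^p\\
&\le CT^{-p}\big[T^{-p}\{\Tr(G\tilde G)\}^p+g^pP(\cE^c)\big]\le CT^{-p}.
\end{align*}
By symmetry the same holds on $\cE$. Finally, $|u'\tilde u|\le1$ and
$P(\cE^c\cap\tilde\cE^c)\le CT^{-p}$.

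(d) For an independent copy $\tilde u$ of $u$,
$\|M_i\|_F^2=\E(u'\tilde u)^2\le C/T$. Also
$M_i\preceq2\Sigma/L+P(\cE^c)I$.

(e) If $k$ eigenvalues of $\Sigma$ are at least $1/4$, then
$L/2\le L/4+\sqrt k\,\|\Sigma\|_F$, so $k\ge cT$. The claim follows because
$\|y\|^2$ stochastically dominates $\chi_k^2/4$.
\end{proof}

We treat two choices of independent centered matrices together:
\[
A_i=\Psi_i-\E(\Psi_i\mid v_i)\quad\text{(feasible case, $m\ge2$)},\qquad
A_i=\Psi_i-M_i\quad\text{(oracle case)}.
\]
By Lemma~\ref{lem:pos}, $\E(\Psi_i\mid v_i)=m^{-1}\sum_kv_i(k)v_i(k)'$. In the
feasible case, therefore, $\langle A_i,A_j\rangle=H_{ij}(J_i,J_j)$. Let $\cC_i$
be the covariance operator of $A_i$ on the symmetric $L\times L$ matrices, and
let $V=\sum_{i<j}\E\langle A_i,A_j\rangle^2$.

\begin{lemma}[Projection bounds]\label{lem:proj}
In both cases, for $i\ne j$,
\[
\|\cC_i\|_{op}\le C\epsilon/T,\qquad
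\|\langle A_i,A_j\rangle\|_p\le C/T,\qquad
cn^2/T^2\le V\le Cn^2/T^2.
\]
\end{lemma}

\begin{proof}
In both cases $\Var\langle A_i,B\rangle\le\Var\langle\Psi_i,B\rangle$, so the
first bound follows from Lemma~\ref{lem:win}(b) with $r=2$. The variable
$\langle A_i,A_j\rangle$ is a signed sum of four conditional expectations of
$r_{ij}^2$. Lemma~\ref{lem:win}(c) thus gives the second bound and the upper
bound on $V$. Replacing $A_j$ by an independent copy of $A_i$ gives
$\Tr(\cC_i^2)\le C/T^2$.

We next show that $\Tr\cC_i\ge c$. In the oracle case,
$\Tr\cC_i=P(y_i^{(0)}\ne0)-\|M_i\|_F^2\ge1/2$. In the feasible case,
\[
\Tr\cC_i=\frac1{2m^2}\sum_{k\ne l}\E\|v_i(k)v_i(k)'-v_i(l)v_i(l)'\|_F^2 .
\]
By Lemma~\ref{lem:win}(a) and boundedness, each expectation equals
$2\{1-\gamma_i(k-l)^2\}+o(1)$ as $T\to\infty$, uniformly given $(C_0,q)$. Fix
$h\ne0$ and let $\kappa=1-|\gamma_i(h)|$. For a suitable sign,
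$\|e_{it}\pm e_{i,t+h}\|_2^2=2\kappa$ for all $t$. The triangle inequality then
gives $1-|\gamma_i(jh)|\le j^2\kappa$. Thus $|\gamma_i(jh)|\ge1/2$ for
$0\le j\le(2\kappa)^{-1/2}$, and square summability forces
$\kappa\ge1/(32C_0^2)$. Since $m\ge2$, we obtain $\Tr\cC_i\ge c$.

The operators act on a space of dimension at most $T^2$. Cauchy--Schwarz
therefore gives
\[
2V=\Tr\Big\{\Big(\sum_i\cC_i\Big)^2\Big\}-\sum_i\Tr(\cC_i^2)
\ge\frac{c^2n^2-Cn}{T^2},
\]
which proves the lower bound for $n\ge n_0$.
\end{proof}

Given independent random elements $O_1,\ldots,O_n$, call variables
$h_{ij}=h_{ji}$, $i\ne j$, \emph{degenerate kernels} if $h_{ij}$ is a function
of $(O_i,O_j)$ and $\E(h_{ij}\mid O_i)=\E(h_{ij}\mid O_j)=0$.

\begin{lemma}[Martingale CLT]\label{lem:mart}
Consider an array of degenerate kernels $h_{ij}$ and centered variables
$\xi_i=\xi_i(O_i)$. Let $Y=\sum_i\xi_i+\sum_{i<j}h_{ij}$ have finite variance
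$\sigma^2\ge cn^2$. Suppose that $\|h_{ij}\|_r\le C$ for a fixed $r\in(2,4]$,
that the $\xi_i/\sigma$ satisfy Lindeberg's condition, and that
\begin{equation}\label{eq:op}
\|\E\{h_{ij}\varphi(O_j)\mid O_i\}\|_2\le C\epsilon\|\varphi(O_j)\|_2
\quad\text{for all $i\ne j$ and all $\varphi$}.
\end{equation}
If $n\to\infty$ and $\epsilon\to0$, then $Y/\sigma\dto N(0,1)$.
\end{lemma}

\begin{proof}
The variables $Y_k=\xi_k+\sum_{i<k}h_{ik}$ are martingale differences with sum
$Y$. By Hall and Heyde (1980, Cor.~3.1), it suffices to check Lindeberg's
condition for $Y_k/\sigma$, and that the sum of the conditional variances of
$Y_k/\sigma$ tends to one in probability.

Given $O_k$, the $h_{ik}$, $i<k$, are independent and centered. The
Marcinkiewicz--Zygmund inequality gives
$\sum_k\E|\sum_{i<k}h_{ik}|^r\le Cn^{1+r/2}=o(\sigma^r)$. Together with the
hypothesis on the $\xi_k$, this yields Lindeberg's condition.

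The difference $\E(Y_k^2\mid O_1,\ldots,O_{k-1})-\E Y_k^2$ equals
\[
2\sum_{i<k}\E(\xi_kh_{ik}\mid O_i)
+\sum_{i<k}\{\E(h_{ik}^2\mid O_i)-\E h_{ik}^2\}
+2\sum_{i<j<k}\E(h_{ik}h_{jk}\mid O_i,O_j).
\]
The first two sums have independent centered terms. By \eqref{eq:op}, the first
has $L^2$ norm at most $C\sqrt n\,\epsilon\|\xi_k\|_2$. By the von
Bahr--Esseen inequality, the second has $L^{r/2}$ norm at most $Cn^{2/r}$.
Applying \eqref{eq:op} with $O_j$ held fixed gives
\begin{equation}\label{eq:contr}
\|\E(h_{ik}h_{jk}\mid O_i,O_j)\|_2\le C\epsilon\|h_{jk}\|_2\le C\epsilon.
\end{equation}
The terms of the third sum are orthogonal, so its $L^2$ norm is at most
$Cn\epsilon$. Since $\sum_k\|\xi_k\|_2\le\sqrt n\,\sigma$, summing over $k$
gives an $L^1$ norm of at most
$C(n\epsilon\sigma+n^{1+2/r}+n^2\epsilon)=o(\sigma^2)$.
\end{proof}

Whenever $A_i$ is a function of $O_i$, the kernels
$h_{ij}=T\langle A_i,A_j\rangle$ satisfy \eqref{eq:op}. Indeed,
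$\E(h_{ij}\varphi\mid O_i)=T\langle A_i,\E(\varphi A_j)\rangle$ has $L^2$ norm
at most $T\|\cC_i\|_{op}^{1/2}\|\cC_j\|_{op}^{1/2}\|\varphi\|_2$. By
Lemma~\ref{lem:proj}, they also satisfy the moment condition with
$r=\min(p,4)$, and the variance of their sum is $T^2V\ge cn^2$.

\section{Proof of Theorem \ref{thm:clt}}\label{app:clt}

Steps 1--3 prove (a), Step~4 proves (b), and Step~5 proves (c). In Steps 1--4
we use the feasible $A_i$, so that $V=\E F(J)^2=\E\hat V$.

\medskip\emph{Step 1: The conditional law.} We use the two-copy argument of
Hoeffding (1952). For $b_1^2+b_2^2=1$, take $O_i=(v_i,J_i,J_i^*)$, $\xi_i=0$,
and
\[
h_{ij}=T\{b_1H_{ij}(J_i,J_j)+b_2H_{ij}(J_i^*,J_j^*)\}.
\]
By Lemma~\ref{lem:pos}, exchanging $J$ and $J^*$ preserves the law of $(O_i)$.
Both parts of $h_{ij}$ therefore satisfy the moment condition and
\eqref{eq:op}, and so does $h_{ij}$. Given $\cV$, the variables $F(J)$ and
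$F(J^*)$ are i.i.d.\ and centered, so $\sigma^2=T^2V$. Lemma~\ref{lem:mart} and
the Cram\'er--Wold device give $(F(J),F(J^*))/\sqrt V\dto N(0,I_2)$.

Let $\hat\Phi(z)=P\{F(J^*)\le z\sqrt V\mid\cV\}$. The joint limit shows that
$\E\hat\Phi(z)\to\Phi(z)$ and $\E\hat\Phi(z)^2\to\Phi(z)^2$. By monotonicity of
$\hat\Phi$ and continuity of $\Phi$,
\begin{equation}\label{eq:cond}
\sup_z|\hat\Phi(z)-\Phi(z)|\pto0.
\end{equation}

\emph{Step 2: The variance estimator.} For each $b>0$, \eqref{eq:alg} and
\eqref{eq:cond} give
\[
\hat V/V\ge\int\min(z^2,b)\,d\hat\Phi(z)\pto\int\min(z^2,b)\,d\Phi(z).
\]
Letting $b\to\infty$ shows that $\E(1-\hat V/V)_+\to0$. Since $\E\hat V/V=1$,
it follows that $\E|\hat V/V-1|\to0$. Hence
$LM_F=F(J)/\hat V^{1/2}\dto N(0,1)$.

\medskip\emph{Step 3: Equivalence of the two statistics.} Given $(X,J)$, the
variables $F(J^b)/\sqrt V$ are i.i.d.\ with distribution function $\hat\Phi$.
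Let $z=F(J)/\sqrt V$. The fractions of these variables that are less than $z$,
and at most $z$, have conditional means $\hat\Phi(z-)$ and $\hat\Phi(z)$, and
conditional variances at most $1/N$. Up to an error of $1/N$, $\hat p$ lies
between the two fractions. By \eqref{eq:cond}, $\hat p=\Phi(z)+o_P(1)$. As $z$
is tight, $LM_E=z+o_P(1)=LM_F+o_P(1)$.

\medskip\emph{Step 4: The rate.} We may take $q=8$, so that $p=4$ and
$\epsilon\le2\eta$. If $\min(n,T)<n_0$ the claim is trivial, since
$\eta\ge1/T$. We use the order-two case of Privault and Serafin (2022,
Thms.~6.2--6.3). For degenerate kernels with finite fourth moments and
$\sigma^2=\sum_{i<j}\E h_{ij}^2>0$, it states that
\[
\sup_z\Big|P\Big(\sum_{i<j}h_{ij}\le z\sigma\Big)-\Phi(z)\Big|
\le C\sqrt D/\sigma^2,
\]
where $C$ is an absolute constant and
\[
D=\sum_{i<j}\E h_{ij}^4
+\sum_i\E\Big\{\sum_{j\ne i}\E(h_{ij}^2\mid O_i)\Big\}^2
+\sum_{i\ne j}\E\Big\{\sum_{k\ne i,j}\E(h_{ik}h_{jk}\mid O_i,O_j)\Big\}^2.
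\]
Apply this conditionally on $\cV$ to $h_{ij}=TH_{ij}(J_i,J_j)$, viewed as
kernels in the independent variables $J_i$. The conditional variance is
$T^2\hat V$. Write $\hat D$ for the conditional value of $D$.

Since $\E h_{ij}^4\le C$, the first two sums in $\hat D$ have expectation at
most $Cn^3$. For the third, let $O_i=(v_i,J_i)$. Its inner terms are
$\chi_{ijk}=\E(h_{ik}h_{jk}\mid O_i,O_j,v_k)$, and $\E\chi_{ijk}^2\le C$. Given
$(O_i,O_j)$, they are independent across $k$, and their conditional means
satisfy \eqref{eq:contr}. Hence
\[
\E\Big(\sum_{k\ne i,j}\chi_{ijk}\Big)^2\le C(n+n^2\eta^2),\qquad
\E\hat D\le C(n^3+n^4\eta^2).
\]
In $T^2\hat V=\sum_{i<j}\E(h_{ij}^2\mid v_i,v_j)$, the terms have bounded
second moments, and terms with disjoint index pairs are independent. Thus
$\Var(T^2\hat V)\le Cn^3$, and $P(\hat V<V/2)\le C/n$ by Chebyshev's
inequality. Averaging the conditional bound gives
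\[
\sup_z|P(LM_F\le z)-\Phi(z)|\le\frac Cn+\frac{C(\E\hat D)^{1/2}}{T^2V}
\le C(n^{-1/2}+\eta).
\]

\emph{Step 5: The oracle statistic.} Now let $A_i=\Psi_i-M_i$ and $O_i=\Psi_i$.
Then
\[
\frac T2\{\Tr(R^2)-\E\Tr(R^2)\}=\sum_i\xi_i+\sum_{i<j}T\langle A_i,A_j\rangle,
\qquad \xi_i=T\Big\langle A_i,\sum_{j\ne i}M_j\Big\rangle.
\]
The two sums are orthogonal, so the total variance satisfies
$\sigma^2\ge T^2V\ge cn^2$. By Lemma~\ref{lem:mart}, it remains to check
Lindeberg's condition for the $\xi_i/\sigma$. Parts (b) and (d) of
Lemma~\ref{lem:win} give $\|\xi_i\|_p\le Cn\sqrt\eta$. Hence
$\sum_i\E|\xi_i/\sigma|^p\le Cn\eta^{q/4}$, which settles the case
$n\eta^{q/4}\to0$.

For Gaussian rows, write $\xi_i=y'By/\|y\|^2$ with $y=y_i^{(0)}$, absorbing the
centering constant into the symmetric matrix $B$. The $L^8$ and $L^1$ norms of
a Gaussian polynomial of degree two are equivalent, with an absolute constant.
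H\"older's inequality and Lemma~\ref{lem:win}(e) therefore give
\[
\|\xi_i\|_4\le\frac CT\|y'By\|_8\le\frac CT\|y'By\|_1
\le\frac CT\|\xi_i\|_2\,(\E\|y\|^4)^{1/2}\le C\|\xi_i\|_2.
\]
Thus $\sum_i\E\xi_i^4\le Cn^2\eta\sum_i\E\xi_i^2\le C\eta\sigma^4=o(\sigma^4)$.
\qed

\section{Proof of Lemma \ref{lem:bench}}

From here through Appendix~\ref{app:power}, constants may depend on $\gamma$
and on the bound for $\|R_*\|_{op}$. Gaussian rows satisfy
Assumption~\ref{a:mom} for every $q$, so Lemma~\ref{lem:win} holds for every
fixed $p$.

Condition on $J$, and let $\zeta_{ab}=L^{-1/2}e_1^{(a)\prime}e_2^{(b)}$. In
every fixed $L^r$, the variable $\zeta_{ab}$ is bounded, demeaning changes it
by $O(T^{-1/2})$, and $L/\|y_i^{(a)}\|^2=1+O(T^{-1/2})$ by
Lemma~\ref{lem:win}(a) and (e). Hence, uniformly in the shifts,
\[
\|L(u_1^{(a)\prime}u_2^{(b)})^2-\zeta_{ab}^2\|_2\le CT^{-1/2}.
\]
Next,
\[
\E\zeta_{ab}\zeta_{ab'}=\frac1L\sum_{s,t=1}^L\gamma(s-t)\gamma(s-t+b-b').
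\]
For $b=b'$ this is a number $\tau_{2,L}$ that tends to $\tau_2$. In general it
is bounded in absolute value by $\sum_h|\gamma(h)\gamma(h+b-b')|$, which is
summable in $b-b'$. Given $e_1$, the $\zeta_{ab}$ are jointly Gaussian and
centered. Their conditional covariances are quadratic forms in $e_1$ with
variance $O(T^{-1})$. Wick's formula gives
\[
\Cov(\zeta_{ab}^2,\zeta_{ab'}^2)=2(\E\zeta_{ab}\zeta_{ab'})^2+O(T^{-1}).
\]
An average of $\zeta_{ab}^2$ over $m$ consecutive values of $b$ thus has mean
$\tau_{2,L}$ and variance $O(m^{-1})$. The same holds for averages over $a$ by
symmetry, and for double averages by the triangle inequality. Therefore
\[
\|LH_{12}(J_1,J_2)-(\zeta_{00}^2-\tau_{2,L})\|_2\le Cm^{-1/2}.
\]
Since $\Var(\zeta_{00}^2)\to2\tau_2^2$ and $L/T\to1$, the feasible $V$
satisfies
\begin{equation}\label{eq:V}
\lambda\sqrt V\to\tau_2 .
\end{equation}
Step~2 of Appendix~\ref{app:clt} now gives the first assertion.

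We have also shown that
$\|H_{12}(J_1,J_2)-(r_{12}^2-\tau_{2,L}/L)\|_2=o(T^{-1})$. The orthogonal
projection onto degenerate kernels in $O_i=(v_i,J_i)$ fixes $H_{12}(J_1,J_2)$,
and maps $r_{12}^2-\tau_{2,L}/L$ to $\langle\Psi_1-M_1,\Psi_2-M_2\rangle$.
These two kernels therefore differ by $o(T^{-1})$ in $L^2$. The differences for
distinct pairs are orthogonal, so their sum is $o(n/T)$ in $L^2$. This gives
the second assertion.\qed

\section{Proof of Lemma \ref{lem:couple}}

Write $s=s_n$, $\delta=(n^{-1}+T^{-1})^{1/2}$, and $\nu=\delta n/T$. Let
$W=R_*^{1/2}$, and let $\theta_i$ be the norm of the $i$th row of $W-I_n$.
Since $|\sqrt x-1|\le|x-1|$ for $x\ge0$, we have $\sum_i\theta_i^2\le s$. Let
$z_i$ and $z_i^0$ be the rows of $WZ$ and $Z$. Each is $N(0,I_T)$, and
\[
\Cov(z_i,z_j)=\rho_{ij}I_T,\qquad \Cov(z_i,z_j^0)=W_{ij}I_T,\qquad
z_i-z_i^0\sim N(0,\theta_i^2I_T).
\]
After applying $Q$, the windows of the two panels are $y_{ia}=P_az_i$ and
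$y_{ia}^0=P_az_i^0$, for deterministic matrices with $\|P_a\|_{op}\le C$.

Fix weights $w_{ia}$ with $\sum_aw_{ia}=0$ and $\sum_a|w_{ia}|\le2$, and define
\[
A_i(z)=\sum_aw_{ia}\frac{(P_az)(P_az)'}{\|P_az\|^2},\qquad
\Xi(Z)=\sum_{i<j}\langle A_i(z_i^0),A_j(z_j^0)\rangle.
\]
Each function $A_i$ is even and satisfies $\|A_i\|_F\le2$. By stationarity it
has mean zero under $N(0,I_T)$. Put
\[
S=\sum_iA_i(z_i),\quad S^0=\sum_iA_i(z_i^0),\quad
D_i=A_i(z_i)-A_i(z_i^0),\quad \psi=\|S-S^0\|_F,
\]
and let $S_{-i}$ and $S_{-i}^0$ omit the $i$th term. All bounds below are
uniform in the weights.

\medskip\emph{Step 1: The mean.} Let $z,\tilde z$ be jointly Gaussian, each
$N(0,I_T)$, with cross-covariance $\rho I_T$. In the Hermite expansion, the
covariance of the components of degree $k$ is multiplied by $\rho^k$. Even
centered functions $A,B$ have only components of degrees $2,4,\ldots$, so
\begin{equation}\label{eq:mehler}
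|\E\langle A(z),B(\tilde z)\rangle|
\le\rho^2(\E\|A(z)\|_F^2\,\E\|B(z)\|_F^2)^{1/2}.
\end{equation}
The function $\bar A_i(z)=L^{-1}\sum_aw_{ia}(P_az)(P_az)'$ has only a component
of degree two, and $\E\|A_i-\bar A_i\|_F^2\le C/T$ by Lemma~\ref{lem:win}(a).
The same lemma gives
\begin{align*}
\E\langle\bar A_i(z_i),\bar A_j(z_j)\rangle
&=\rho_{ij}^2\sum_{a,b}w_{ia}w_{jb}\,\E(L^{-1}z'P_a'P_bz)^2\\
&=\rho_{ij}^2\Big\{\sum_{a,b}w_{ia}w_{jb}\gamma(a-b)^2+O(T^{-1/2})\Big\}.
\end{align*}
Bounding the effect of $A_i-\bar A_i$ by \eqref{eq:mehler}, and using
$\E\Xi(Z)=0$, we obtain
\begin{equation}\label{eq:mean}
\E\{\Xi(WZ)-\Xi(Z)\}=\sum_{i<j}\rho_{ij}^2\sum_{a,b}w_{ia}w_{jb}\gamma(a-b)^2
+O(sT^{-1/2}).
\end{equation}

\emph{Step 2: Three moment bounds.} We use Lemma~\ref{lem:win}(e) and
H\"older's inequality freely. If $u,u^0$ are the normalizations of $y,y^0$,
then $\|u-u^0\|\le2\|y-y^0\|/\|y\|$. Hence
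\begin{equation}\label{eq:Di}
\E\|D_i\|_F^4\le C\theta_i^4.
\end{equation}

Next, Cauchy--Schwarz gives $\E A_i(z)^2\preceq4M_i$. The summands of
$S_{-i}^0$ are independent and centered, and $\Tr(ABAB)\le\Tr(A^2B^2)$ for
symmetric $A,B$. Expanding the fourth power and using Lemma~\ref{lem:win}(d)
gives
\begin{equation}\label{eq:S0}
\E\|S_{-i}^0\|_{op}^4\le\E\Tr\{(S_{-i}^0)^4\}\le C(n+n^2/T)=Cn^2\delta^2.
\end{equation}

Finally, let $\Omega=\sum_{i,a}|w_{ia}|\,y_{ia}y_{ia}'/\|y_{ia}\|^4$, and
define $\Omega^0$ likewise. The Gaussian quadratic form $y_{ia}'y_{jb}$ has
mean $O(|\rho_{ij}|T)$ and variance $O(T)$, so
$\|y_{ia}'y_{jb}\|_4^2\le C(\rho_{ij}^2T^2+T)$. Since
$\sum_{i,j}\rho_{ij}^2\le Cn$,
\begin{equation}\label{eq:Om}
\E\|\Omega\|_F^2+\E\|\Omega^0\|_F^2\le CT^{-4}(nT^2+n^2T)=C\nu^2.
\end{equation}

\emph{Step 3: The distance between $S$ and $S^0$.} For symmetric $B$, the
gradient of $y\mapsto y'By/\|y\|^2$ is $2\Lambda(y,B)$, where
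$\Lambda(y,B)=(I-uu')By/\|y\|^2$. We have
\begin{gather}
\sum_{i,a}|w_{ia}|\,\|\Lambda(y_{ia},B)\|^2\le\Tr(B^2\Omega)
\le\|B\|_F^2\|\Omega\|_F,\label{eq:L1}\\
\|\Lambda(y,B)-\Lambda(y^0,B)\|
\le5\|B\|_{op}\frac{\|y-y^0\|}{\|y\|\|y^0\|}.\label{eq:L2}
\end{gather}
For \eqref{eq:L2}, note that $y/\|y\|^2-y^0/\|y^0\|^2$ has norm
$\|y-y^0\|/(\|y\|\|y^0\|)$, and that
$\|uu'-u^0u^{0\prime}\|_{op}\le4\|y-y^0\|/\|y\|$.

We shall twice apply the Gaussian Poincar\'e inequality
$\Var\varphi(Z)\le\E\|\nabla\varphi(Z)\|_F^2$. In both cases $\varphi$ is
bounded, is smooth outside finitely many subspaces of codimension at least
$cT$, and has a square-integrable gradient. It therefore belongs to the
Gaussian Sobolev space.

By \eqref{eq:mehler} and \eqref{eq:Di},
\[
\E\psi^2\le\sum_i\E\|D_i\|_F^2+4\sum_{i\ne j}(\rho_{ij}^2+2W_{ij}^2)\le Cs.
\]
By \eqref{eq:L1} with $B=S-S^0$, and since $\|W\|_{op}\le C$,
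\[
\|\nabla(\psi^2)\|_F^2\le C\psi^2(\|\Omega\|_F+\|\Omega^0\|_F).
\]
The Poincar\'e inequality and \eqref{eq:Om} give
$\|\psi\|_4^4\le(\E\psi^2)^2+C\nu\|\psi\|_4^2$. As $\E\psi^2\le\|\psi\|_4^2$,
\begin{equation}\label{eq:psi}
\|\psi\|_4^2\le C(s+\nu).
\end{equation}

\emph{Step 4: The variance.} The gradient of $Z\mapsto\Xi(WZ)-\Xi(Z)$ is
$W(G-G^0)+(W-I_n)G^0$, where $G$ and $G^0$ have rows
\[
G_i=2\sum_aw_{ia}P_a'\Lambda(y_{ia},S_{-i}),\qquad
G_i^0=2\sum_aw_{ia}P_a'\Lambda(y_{ia}^0,S_{-i}^0).
\]
The row $G_i^0$ is odd in $z_i^0$ and even in every other row of $Z$. Distinct
rows of $G^0$ are therefore orthogonal in $L^2$. By \eqref{eq:S0},
$\E\|G_i^0\|^2\le C\nu$, and so
\[
\E\|(W-I_n)G^0\|_F^2=\sum_i\theta_i^2\,\E\|G_i^0\|^2\le Cs\nu .
\]
Since $S_{-i}=(S-S^0)-D_i+S_{-i}^0$, the bounds \eqref{eq:L1} and \eqref{eq:L2}
give
\[
\|G-G^0\|_F^2\le C\psi^2\|\Omega\|_F+C\sum_{i,a}|w_{ia}|
\bigg\{\frac{\|D_i\|_F^2}{\|y_{ia}\|^2}
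+\frac{\|S_{-i}^0\|_{op}^2\|y_{ia}-y_{ia}^0\|^2}
{\|y_{ia}\|^2\|y_{ia}^0\|^2}\bigg\}.
\]
By \eqref{eq:Di}--\eqref{eq:Om} and \eqref{eq:psi}, the three contributions
have expectations at most $C\nu(s+\nu)$, $Cs/T$, and $Cs\nu$. Since
$1/T\le\nu=o(n/T)$, the Poincar\'e inequality yields
\begin{equation}\label{eq:var}
\Var\{\Xi(WZ)-\Xi(Z)\}\le C\nu(s+\nu)=o\{(s+n/T)^2\}.
\end{equation}

\emph{Step 5: Assembly.} Condition on $(J,J^*)$. For $k\in\{J,J^*\}$, take
\[
w_{ia}=1\{a+J_i=k_i\}-m^{-1}1\{a+J_i\in[m]\}.
\]
Then $F(k)=\Xi(WZ)$ and $F_0(k)=\Xi(Z)$. By square summability of $\gamma$,
\[
\sum_{a,b}w_{ia}w_{jb}\gamma(a-b)^2=\gamma(k_i-J_i-k_j+J_j)^2+O(m^{-1}).
\]
For $k=J$, the leading term is one. For $k=J^*$, its $L^2$ norm is
$O(m^{-1/2})$, because its argument takes any given value with probability at
most $1/m$. Since $\sum_{i<j}\rho_{ij}^2=s/2$, the lemma follows from
\eqref{eq:mean} and \eqref{eq:var}.\qed

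\section{Proofs of Theorem \ref{thm:power} and Corollary \ref{cor:bd}}
\label{app:power}

Let $\hat V_0$ be the value of $\hat V$ for the null panel, and let
$V=\E\hat V_0$. By \eqref{eq:alg}, the conditional triangle inequality, and
Lemma~\ref{lem:couple},
\begin{equation}\label{eq:VV}
\|\hat V^{1/2}-\hat V_0^{1/2}\|_2\le\|F(J^*)-F_0(J^*)\|_2=o(s_n+n/T).
\end{equation}

Suppose that $\Delta_n=O(1)$. By \eqref{eq:V}, $s_n+n/T=O(\sqrt V)$ and
$s_n/(2\sqrt V)=\Delta_n+o(1)$. Lemma~\ref{lem:couple}, \eqref{eq:VV}, and
Step~2 of Appendix~\ref{app:clt} give
\[
\frac{F(J)}{\sqrt V}=\frac{F_0(J)}{\sqrt V}+\Delta_n+o_P(1),\qquad
\frac{\hat V}{V}\pto1 .
\]
Since $F_0(J)/\sqrt V\dto N(0,1)$, the claims for $LM_F$ and $\hat\sigma_n$
follow. Moreover, $\E[\{F(J^*)-F_0(J^*)\}^2\mid Z,J]=o_P(V)$. Hence
\eqref{eq:cond} passes from $F_0$ to $F$, and Step~3 of Appendix~\ref{app:clt}
gives $LM_E=LM_F+o_P(1)$.

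Suppose that $\Delta_n\to\infty$. Then $\sqrt V=o(s_n)$ and $n/T=o(s_n)$, so
$F(J)/s_n\pto1/2$ and $\hat V^{1/2}/s_n\pto0$. As $\hat V>0$ whenever
$F(J)\ne0$, we obtain $LM_F\pto\infty$. On the event $LM_F>0$, Chebyshev's
inequality and \eqref{eq:alg} give
\[
\E(1-\hat p\mid X,J)\le LM_F^{-2}+(N+1)^{-1}.
\]
Thus $LM_E\pto\infty$ as well.

For Corollary~\ref{cor:bd}, apply the theorem along subsequences on which
$\Delta_n$ converges in $[0,\infty]$.\qed

\section{Verification of the Examples in Remark \ref{rem:ex}}\label{app:ex}

We omit the index $i$. A Gaussian or linear row has the form $e=D\varepsilon$,
where $DD'=\Gamma$ and $\varepsilon$ has i.i.d.\ standardized entries. For
symmetric $A$, the inequality of Whittle (1960) states that
\[
\|\varepsilon'A\varepsilon-\Tr A\|_{q/2}\le C_q\|\varepsilon_0\|_q^2\|A\|_F.
\]
Apply it to $A=D'BD$, by truncation if $D$ has infinitely many columns. Since
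$\|A\|_F^2=\Tr\{(B\Gamma)^2\}\le\Tr[\{B(I+\Gamma)\}^2]$, this gives
\eqref{eq:qf}.

Now let $e_t=\varphi(\varepsilon_t,\varepsilon_{t-1},\ldots)$ with i.i.d.\
$\varepsilon_t$. A superscript $[k]$ means that $\varepsilon_k$ is replaced by
an independent copy. Suppose that the coefficients $d_j=\|e_j-e_j^{[0]}\|_q$
have a finite sum $\Theta$. For $r\ge2$ and any function $Y\in L^r$ of the
innovations, Burkholder's inequality gives
\[
\|Y-\E Y\|_r^2\le C_r\sum_k\|Y-Y^{[k]}\|_r^2.
\]
Taking $Y=b'e$ and using Young's convolution inequality, we find
$\|b'e\|_q\le C\Theta\|b\|$. For $Y=e'Be$, we have
$Y-Y^{[k]}=(e-e^{[k]})'B(e+e^{[k]})$. With $B_t$ the $t$th row of $B$, this
gives
\[
\|Y-Y^{[k]}\|_{q/2}\le C\Theta\sum_td_{t-k}\|B_t\|.
\]
A second use of Young's inequality yields
\[
\|Y-\E Y\|_{q/2}^2\le C\Theta^4\|B\|_F^2\le C\Theta^4\Tr[\{B(I+\Gamma)\}^2],
\]
which is \eqref{eq:qf}.\qed

\end{document}
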